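# Tight Limits of Trajectory Design for Federated Averaging with a Drone and Stationary Devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the flight of a drone orchestrator can reduce the final loss of collaborative learning. The drone runs federated averaging with a constant learning rate $\lambda$ over $N$ stationary devices, discards corrupted packets, and moves at most $v$ per round. The local losses are smooth and strongly convex, with Lipschitz Hessians. Matching lower and upper bounds are proved for almost every layout of $N\ge4$ devices in which some mixture of drone positions gives each device its correct weight, as happens for well-separated devices inside the flight region. Up to constants that depend on the layout and the loss class, the best worst-case excess loss after long training is $1$ for hovering and $\min\{1,\lambda+(\lambda/v)^4\}$ for trajectories planned in advance. For a drone that reacts to packet errors, it is
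$$\min\{1,\ \lambda^2v^{-2k/(2k+1)}+(\lambda/v)^4\},$$
where $k$ is the least integer with $(k+1)(k+2)/2\ge N$. The speed exponent therefore jumps whenever $N$ passes a triangular number. The lower bounds hold even if the drone knows all the data, while the policy that attains the last rate observes only which packets arrived.

## I. Introduction

A drone that aggregates the models of ground devices also decides, through its position, whose updates are likely to arrive. Its trajectory thus affects the trained model. Boloursaz Mashhadi, Mahdavimoghadam, Tafazolli, and Saad [1] make this trajectory the design variable. They keep federated averaging (FedAvg) unchanged, drop packets that fail a cyclic redundancy check (CRC), and minimize an upper bound on the final loss that extends the analysis in [2]. For stationary devices, they obtain a hovering position whose guaranteed loss is a positive constant, independent of the drone's speed. This leaves open what the best flight can actually achieve.

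Other drone trajectories have been designed to reduce staleness [3] or a completion time derived from a convergence bound [4]. A separate literature controls the order in which data are used. In [5], a token that avoids frequently visited nodes is shown to reduce the asymptotic covariance of stochastic approximation. The authors of [6] prove an inverse-square lower bound in the number of epochs for every sequence of permutations with a constant step size. They also show that reversing every other epoch helps on quadratics, an idea studied further in [7]. Participation bias can alternatively be removed by changing the learning algorithm [8], [9]. None of these works gives the optimal loss when participation is random and can be influenced only through a slowly moving point in the plane.

We determine that optimum in the model of [1] with stationary devices. Our contributions, for smooth strongly convex losses and a constant learning rate, are as follows.

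- We prove a lower bound for every flight policy, on every problem whose local gradients at the optimum are affinely independent. For small $\lambda$ and long training it is of order $\lambda^2v^{-2k/(2k+1)}$, where $k$ is an integer determined by the layout. Trajectories planned in advance, including those of [1], incur the larger loss $\Omega(\lambda)$.
- We construct a quadratic problem on which every policy incurs loss $\Omega(\min\{1,\lambda/v\}^4)$, provided that no single position weights all devices correctly.
- We give a policy that matches these bounds when the Hessians are Lipschitz and the layout can be balanced. It uses neither the data nor the model parameters.
- We compute $k$ for almost every layout, which gives the speed exponents $2/3,4/5,6/7,\dots$

To our knowledge, these are the first matching bounds in learning rate and speed for this problem. Several ingredients have precedents. Steering toward under-represented devices is in the spirit of [5], and path reversal is the symmetrization used in [6], [7]. The fourth-power obstruction is akin to the order barrier for positive splitting schemes [10] and to the "bad brackets" of control theory [11]. Geometrically spaced corrections go back to spacecraft guidance [12].

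Section II describes the model, and Section III presents the bounds and the policy. Section IV compares the three kinds of flight, and Section V concludes. The main proofs are in the Appendix.

**Notations:** $|\cdot|$ is the Euclidean norm, $\|X\|_j=(\mathbb E|X|^j)^{1/j}$, and $e_i$ is the $i$th basis vector. We set $V=\{x\in\mathbb R^N:\sum_ix_i=0\}$. For a multi-index $\beta\in\mathbb Z_{\ge0}^2$, $|\beta|=\beta_1+\beta_2$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may change between lines but never depend on $\lambda$, $v$, or the horizon $T$. The symbol $O_2(x)$ denotes a random vector $X$ with $\|X\|_2\le Cx$.

## II. System Model

There are $N\ge2$ devices at positions $\ell_1,\dots,\ell_N\in\mathbb R^2$. Device $i$ holds a fraction $\pi_i>0$ of the data and has loss $F_i$. As in the system model of [1], $F_i$ is the loss on the recorded samples, sensor noise included. We regard these samples as fixed. The global loss is $F=\sum_i\pi_iF_i$, with minimizer $w^*$.

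The drone flies at altitude $H>0$ above a compact convex region $\Omega\subset\mathbb R^2$ with nonempty interior. Its positions satisfy $|p_{t+1}-p_t|\le v$, where $0<v\le1$. Under the channel model of [1], a packet from device $i$ reaches position $p$ intact with probability
$$q_i(p)=\exp\!\big(-\gamma_i(|p-\ell_i|^2+H^2)^{\alpha/2}\big).\tag{1}$$
Here $\alpha>1$ is the path loss exponent and $\gamma_i>0$ collects the link parameters. We call the positions, weights, channel parameters, and flight region the *layout*.

Let $\mathcal F_t$ contain everything known before the transmissions of round $t$. Given $\mathcal F_t$, the CRC outcomes $\chi_{i,t}\in\{0,1\}$ are independent with means $q_i(p_t)$. Each device takes one gradient step, and the drone averages the intact models:
$$w_{t+1}=w_t-\lambda\sum_iA_{i,t}\nabla F_i(w_t),\qquad A_{i,t}=\frac{\pi_i\chi_{i,t}}{\sum_j\pi_j\chi_{j,t}}.\tag{2}$$
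If nothing arrives, we set $A_t=0$. Performance is measured by $\mathcal E_T=\mathbb E[F(w_T)-F(w^*)]$.

A *policy* is any feasible choice of $\mathcal F_t$-measurable positions $p_t$. It may be randomized and may depend on $T$ and on the losses. A *planned trajectory* is a feasible sequence fixed before training, and *hovering* is a constant sequence.

Put $S_t=\sum_iA_{i,t}$. The imbalance of round $t$ and the corresponding means are
$$\xi_t=A_t-S_t\pi\in V,\qquad a(p)=\mathbb E[A_t\mid p_t=p],\qquad b(p)=\mathbb E[\xi_t\mid p_t=p].\tag{3}$$
Both $a$ and $b$ are polynomials in the $q_i$, and hence real analytic in $p$. A position with $b(p)=0$ gives every device its correct weight on average.

## III. Limits of Trajectory Optimization

We use the following assumptions. Each result states which ones it needs.

I) Each $F_i$ is twice continuously differentiable with $\mu I\preceq\nabla^2F_i\preceq LI$, where $\mu>0$, and $0<\lambda\le1/L$.

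II) The Hessians $\nabla^2F_i$ are Lipschitz.

III) The data are heterogeneous, in the sense that the vectors $g_i=\nabla F_i(w^*)$ are affinely independent.

IV) The layout can be balanced, in the sense that $0$ is interior, within $V$, to the convex hull of $b(\Omega)$.

Constants may depend on the layout, on $\mu$ and $L$, on the Lipschitz constant in II, and on upper bounds for $|g_i|$ and $|w_0-w^*|$. In lower bounds they may also depend on the vectors $g_i$ themselves.

Define the *steering order* $k$ as the least positive integer for which, at some $p\in\Omega$, the derivatives $\{\partial^\beta b(p):1\le|\beta|\le k\}$ span $V$. Put
$$\theta=\frac{2k}{2k+1},\qquad k_N=\min\Big\{j:\binom{j+2}{2}\ge N\Big\}.\tag{4}$$

**Proposition 1.** *Fix all parameters of the layout except the device positions.*

*(a) Always $k\ge k_N$, with equality for Lebesgue-almost every $(\ell_1,\dots,\ell_N)$.*

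*(b) If $N\ge4$, then $b$ has no zero for almost every $(\ell_1,\dots,\ell_N)$.*

*(c) Assumption IV implies $k<\infty$. It holds if all $\ell_i\in\Omega$ and $\sum_{j\ne i}q_i(\ell_j)/q_j(\ell_j)<\pi_i$ for every $i$.*

*Proof.* See Appendix A.

For example, let $\pi_i=1/N$, $\gamma_i=\gamma$, and $\alpha\ge2$. Each ratio in (c) is then at most $e^{-\gamma|\ell_i-\ell_j|^\alpha}$. So IV holds for devices in $\Omega$ whose pairwise distances are at least $(2\ln N/\gamma)^{1/\alpha}$.

### A. Lower bounds

**Theorem 1.** *Assume I and III, and let $T\ge1$.*

*(a) If $k<\infty$, every policy satisfies*
$$\mathcal E_T\ge c\lambda^2\min\{v^{-\theta},\lambda^{-2/3},T\}.\tag{5}$$

*(b) Every planned trajectory satisfies*
$$\mathcal E_T\ge c\lambda\min\{1,\lambda T\}.\tag{6}$$

*(c) If $b$ has no zero in $\Omega$ and $T\ge C/\lambda$, every hovering position satisfies $\mathcal E_T\ge c$.*

*Proof.* See Appendix B.

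The exponent has a geometric origin. In the last $n$ rounds, the drone moves at most $vn$. A plane has few partial derivatives of low order, so in some direction of $V$ this motion changes $b$ by only $O((vn)^k)$. The drone can therefore correct $O(n(vn)^k)$ of imbalance in that direction, while packet errors create imbalance of order $\sqrt n$. The two are comparable at $n=v^{-\theta}$.

A second obstruction arises because the model drifts while the drone is travelling. For $w=(x,y)\in V\times\mathbb R$, let
$$F_i(w)=\tfrac12|x|^2+\tfrac12y^2-\tfrac18(1+y)\,(e_i-\pi)\cdot x.\tag{7}$$
Here $F(w)=|w|^2/2$, and I–III hold with $\mu=3/4$, $L=5/4$, and $|g_i|\le1/4$.

**Theorem 2.** *Suppose $b$ has no zero in $\Omega$. On problem (7), with $w_0=0$, $\lambda\le4/5$, and $T\ge2\lceil1/\lambda\rceil$, every policy satisfies $\mathcal E_T\ge c\min\{1,\lambda/v\}^4$.*

*Proof.* See Appendix C.

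### B. A matching policy

Assume IV. The spanning condition that defines $k$ is open, so it holds at an interior point $p^\circ$ of $\Omega$. A *loop* is a feasible sequence of positions that begins and ends at $p^\circ$. Its *drift* is the sum of $b(p_t)$ along it, and its *noise* is the realized sum of $\xi_t-b(p_t)$. The next two lemmas, proved in Appendix D, supply loops with adjustable drift. They hold for suitable layout constants $\delta,K_0>0$ and $r_0\in(0,1]$.

**Lemma 1 (large loops).** *For each even $n\ge K_0/v$ there is $\sigma\in[cn,n]$ with the following property. For every $y\in V$ with $|y|\le\delta n$, some loop of $n$ rounds equals its own reversal, has drift $y+O(1)$, and satisfies $\sum_ta(p_t)=\sigma\pi+O(|y|+1)$. The constants do not depend on $n$.*

**Lemma 2 (small loops).** *For each $r\in[v,r_0]$ there are an integer $n_r\asymp r/v$ and a vector $m_r\in V$, with $|m_r|\le Cn_r$, such that the following holds. For every $y\in V$ with $|y|\le\delta r^kn_r$, some loop of $n_r$ rounds has drift $m_r+y+O(1)$. The constants do not depend on $r$.*

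Let $[x]_\rho$ denote the projection of $x$ onto the ball of radius $\rho$ about $0$. The policy first uses large loops to keep the accumulated imbalance small. It then flies shrinking loops, each of which corrects the noise of the previous one.

> **Algorithm 1: CRC-Driven Cruise and Landing**
>
> **Input:** The layout, $v$, and $T$.
>
> **Initialize:** Let $r_j=2^{-j}r_0$, $0\le j<J$, be all radii of this form that are at least $v^{1/(2k+1)}$. Put $m=\sum_jm_{r_j}$ and $n=2\lceil K/v\rceil$. Here $K\ge K_0$ is a sufficiently large layout constant, and in particular $|m|\le\delta n/2$.
>
> 1. Reserve the last $\sum_jn_{r_j}=O(1/v)$ rounds for landing. Hover at $p^\circ$ for $t_0<n$ rounds, so that the remaining rounds split into blocks of length $n$. If no block fits, hover throughout.
> 2. From $t_0$ on, maintain $U_t=\sum_{s=t_0}^{t-1}\xi_s$.
> 3. **Cruise.** At the start $t$ of each block, choose the loop of Lemma 1 with $y=-[U_t]_{\delta n/2}$. In the last block, use $y=-m-[U_t]_{\delta n/2}$ instead.
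> 4. At the end $t$ of the cruise, set $M_0=U_t+m$.
> 5. **Landing.** For $j=0,\dots,J-1$, put $\rho_j=\delta r_j^kn_{r_j}$ and fly the loop of Lemma 2 with $r=r_j$ and $y=-[M_j]_{\rho_j}$. Let $M_{j+1}$ be its noise.

The drone returns to its starting point, as required in [1]. It needs no knowledge of $\lambda$ or of the losses.

**Theorem 3.** *Under I, II, and IV, Algorithm 1 achieves*
$$\mathcal E_T\le C\big(\lambda^2v^{-\theta}+(\lambda/v)^4+e^{-c\lambda T}\big).\tag{8}$$
*There is also a planned trajectory, independent of the losses, that achieves*
$$\mathcal E_T\le C\big(\lambda+(\lambda/v)^4+e^{-c\lambda T}\big).\tag{9}$$

*Proof.* See Appendix E.

## IV. Comparison and Analysis

### A. Worst-case final loss

Fix $\mu\le3/4$ and $L\ge5/4$. Consider all problems satisfying I and II for which the Hessian Lipschitz constants, the $|g_i|$, and $|w_0-w^*|$ are at most $1$. The *floor* of a class of flights is the limit superior, as $T\to\infty$, of the least worst-case value of $\mathcal E_T$ that the class attains.

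**Corollary 1.** *Assume IV, and suppose $b$ has no zero in $\Omega$. For all $\lambda\le1/L$ and $v\le1$, the floors have the following orders.*

| Flight | Floor |
|---|---|
| Hovering | $1$ |
| Planned trajectory | $\min\{1,\ \lambda+(\lambda/v)^4\}$ |
| Arbitrary policy | $\min\{1,\ \lambda^2v^{-\theta}+(\lambda/v)^4\}$ |

*For $N\ge4$, this applies with $k=k_N$ to almost every choice of positions satisfying IV.*

*Proof.* The upper bounds follow from Theorem 3 and the boundedness of the iterates in (10) below. For the lower bounds, apply Theorems 1 and 2 to (7). The term $\lambda^{-2/3}$ in (5) costs nothing. Indeed, if $\lambda^{-2/3}<v^{-\theta}$, then $\lambda^2>v^{3\theta}\ge v^{4-\theta}$, so $(\lambda/v)^4\ge\lambda^2v^{-\theta}$ and Theorem 2 suffices. The last claim is Proposition 1. ∎

For almost every layout, the exponent is as follows.

| $N$ | 2–3 | 4–6 | 7–10 | 11–15 |
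|---|---|---|---|---|
| $\theta$ | $2/3$ | $4/5$ | $6/7$ | $8/9$ |

With five devices, the number simulated in [1], the floor is $\min\{1,\lambda^2v^{-4/5}+\lambda^4v^{-4}\}$. A planned trajectory gains at most a constant factor from speeds above $\lambda^{3/4}$, whereas a reacting drone continues to gain.

### B. Individual problems and training time

**Corollary 2.** *Fix any problem and layout satisfying I–IV, with $N\ge2$. Constants here may depend on the problem.*

*(a) If $\lambda\le v^{2-\theta/2}$, the optimal $\mathcal E_T$ is of order $\lambda^2v^{-\theta}$ for all sufficiently large $T$.*

*(b) Let $w_0\ne w^*$, and let $T$ be sufficiently large in terms of $v$. Optimizing over the policy and a constant learning rate gives*
$$c\,v^{-\theta}T^{-2}\le\inf\mathcal E_T\le C\,v^{-\theta}T^{-2}\log^2T.$$
*For planned trajectories, the corresponding infimum lies between $c/T$ and $C(\log T)/T$.*

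*Proof.* Part (a) follows from (5) and (8). For the upper bounds in (b), take $\lambda=C(\log T)/T$. For the lower bounds, each round moves the model by $O(\lambda)$. Hence $\lambda\le c_0/T$, with $c_0$ small, leaves a constant loss. For larger $\lambda$, use (5) and (6), whose right sides increase with $\lambda$. ∎

At a fixed speed, reacting to CRC outcomes thus reduces the number of rounds needed for loss $\varepsilon$ from order $\varepsilon^{-1}$ to order $\varepsilon^{-1/2}$, up to logarithms.

## V. Conclusions

For almost every balanceable layout of at least four stationary devices, we have determined the order of the best worst-case final loss that trajectory design can give FedAvg on strongly convex problems with Lipschitz gradients and Hessians. Hovering, planning, and reacting have different floors, and the last is governed by a count of derivatives in the plane.

The results concern the last iterate of (2) with a constant learning rate. They do not limit methods that change the aggregation rule or the step size schedule. The constants may deteriorate quickly with $N$, and we make no numerical claims for neural networks. Sharp bounds for moving devices remain open.

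## Appendix

### A. Proof of Proposition 1

Write $a_i=q_i\phi_i$, where $\phi_i=\mathbb E[\pi_i/(\pi_i+\sum_{j\ne i}\pi_j\chi_j)]$. This is a polynomial in $(q_j)_{j\ne i}$. It lies in $[\pi_i,1]$, is nonincreasing in each variable, and equals $1$ at $q=0$. The vector $b$ is the projection of $a$ onto $V$ along $\pi$.

*(a)* There are $\binom{k+2}2-1$ derivatives of orders $1$ to $k$, and $\dim V=N-1$. Hence $k\ge k_N$.

For generic equality, translate so that $0\in\Omega$. We need $\pi$ and the vectors $\partial^\beta a(0)$, $1\le|\beta|\le k_N$, to span $\mathbb R^N$. The relevant minors are analytic in $(\ell_i)\in\mathbb R^{2N}$, so one example suffices.

Choose distinct nonzero points $z_1,\dots,z_{N-1}$ in the grid $\{\beta:|\beta|\le k_N\}$. Polynomials of degree at most $k_N$ interpolate arbitrary values on this grid, since the basis $\binom{x_1}{\beta_1}\binom{x_2}{\beta_2}$ has a unitriangular evaluation matrix. Prescribing the value $0$ at the origin shows that $(z_i^\beta)_{i<N,\,1\le|\beta|\le k_N}$ has rank $N-1$.

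For $i<N$, solve $\alpha\gamma_i|\hat\ell_i|^{\alpha-2}\hat\ell_i=z_i$, which is possible because $\alpha>1$. Choose $\hat\ell_N$ with $\gamma_N|\hat\ell_N|^\alpha>\max_{i<N}\gamma_i|\hat\ell_i|^\alpha$, and define $z_N$ by the same formula. Put $\ell_i=\Lambda\hat\ell_i$. Then
$$\log q_i(\Lambda^{1-\alpha}x)=-\gamma_i\Lambda^\alpha\big(|\Lambda^{-\alpha}x-\hat\ell_i|^2+H^2/\Lambda^2\big)^{\alpha/2}.$$
As $\Lambda\to\infty$, every $q_i(0)$ tends to $0$, and $q_N(0)/q_i(0)\to0$ for $i<N$. Moreover, $q_i(\Lambda^{1-\alpha}x)/q_i(0)\to e^{z_i\cdot x}$ locally uniformly with all derivatives. The same limit holds with $a_i$ in the numerator, because $\phi_i\to1$ in the same sense.

Form the matrix with columns $q_N(0)\pi/\pi_N$ and $\Lambda^{(1-\alpha)|\beta|}\partial^\beta a(0)$, and divide row $i$ by $q_i(0)$. Its columns tend to $e_N$ and $(z_i^\beta)_i$. The limit has rank $N$, so a large $\Lambda$ gives the example.

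*(b)* The Jacobian $\partial a/\partial q$ has nonpositive off-diagonal entries. Its column sums are positive, since $\sum_ia_i=1-\prod_i(1-q_i)$. It is therefore strictly diagonally dominant by columns, and so invertible.

Where $p\notin\{\ell_1,\dots,\ell_N\}$, each $q_i$ has nonzero gradient in $\ell_i$. There, $(p,\ell_1,\dots,\ell_N)\mapsto b$ is a submersion into $V$. Its zero set has dimension $2N+2-(N-1)=N+3<2N$, and so projects to a null set of positions. Finally, $b(\ell_i)$ is analytic in the positions and is nonzero when the other devices are far away. It too vanishes only on a null set.

*(c)* If $k=\infty$, some nonzero $\nu\in V$ is orthogonal to all derivatives of $b$ of positive order at a point. By analyticity, $\nu\cdot b$ is constant, which contradicts IV.

For the sufficient condition, put $P_{ii}=0$ and $P_{ij}=\pi_ja_i(\ell_j)/(\pi_ia_j(\ell_j))$ for $i\ne j$. Since $a_i\le q_i$ and $a_j\ge\pi_jq_j$, the nonnegative matrix $P$ has row sums below $1$. Thus $I+P$ is invertible, and
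$$(I+P)^{-1}\mathbf 1=\sum_{j\ge0}P^{2j}(I-P)\mathbf 1$$
has positive entries. This says that the $a(\ell_j)$ form a basis in which $\pi$ has positive coordinates. Hence the $b(\ell_j)$ span $V$ and have a vanishing combination with positive coefficients, which gives IV. ∎

### B. Proof of Theorem 1

From now on, translate so that $w^*=0$. Then $\mathcal E_T\asymp\|w_T\|_2^2$. Let $G(w)$ be the matrix with columns $\nabla F_i(w)$, and put $G=G(0)$. Since $G\pi=0$, we have $GA_t=G\xi_t$. Assumption III says that $G$ is injective on $V$.

If $x\ge0$ has coordinate sum $S\le1$, the map $w\mapsto w-\lambda G(w)x$ is $(1-\lambda\mu S)$-Lipschitz. It moves $0$ by at most $\lambda S\max_i|g_i|$. Under I alone, it follows that
$$|w_t|\le\max\{|w_0|,\max_i|g_i|/\mu\},\qquad|w_{t+1}-w_t|\le C\lambda S_t.\tag{10}$$

Every CRC pattern has probability at least $c$, uniformly on $\Omega$. The empty pattern gives $A_t=\xi_t=0$. The pattern in which only device $i$ succeeds gives $A_t=e_i$ and $\xi_t=e_i-\pi$. The vectors $e_i-\pi$ span $V$. Under III, we also have $\max_i|\nabla F_i(w)|\ge\max\{\mu|w|,\max_i|g_i|-L|w|\}\ge c$. Therefore, for unit $\nu\in V$ and $\zeta_t=G(w_t)(A_t-a(p_t))$,
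$$\operatorname{Var}(\nu\cdot\xi_t\mid\mathcal F_t)\ge c,\qquad\mathbb E[|\zeta_t|^2\mid\mathcal F_t]\ge c.\tag{11}$$
Applied to the last round, the second bound gives, for every policy,
$$\|w_T\|_2\ge c\lambda.\tag{12}$$

*(a)* Let $n=\lfloor\epsilon\min\{v^{-\theta},\lambda^{-2/3},T\}\rfloor$, where $\epsilon\le1$ is a small constant. If $n=0$, use (12). Otherwise put $\tau=T-n$ and
$$X=w_\tau-\lambda G\sum_{t=\tau}^{T-1}\xi_t.$$
In this range, $G(w_t)A_t=G\xi_t+O(|w_t|)$ and $|w_t|\le|w_T|+C\lambda n$. Since $\lambda n\le C$, we obtain $|X|\le C|w_T|+C\lambda^2n^2$.

Condition on $\mathcal F_\tau$. By the minimality of $k$, some unit $\nu\in V$ is orthogonal to every $\partial^\beta b(p_\tau)$ with $1\le|\beta|<k$. Taylor's theorem and the speed limit give
$$|\nu\cdot(b(p_t)-b(p_\tau))|\le C(vn)^k\qquad(\tau\le t<T).$$
By III, there is $y$ with $|y|\le C$ such that $y\cdot Gx=\nu\cdot x$ for all $x\in V$. Hence
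$$y\cdot X=\big(y\cdot w_\tau-\lambda n\,\nu\cdot b(p_\tau)\big)-\lambda\sum_{t=\tau}^{T-1}\nu\cdot(\xi_t-b(p_t))+O\big(\lambda n(vn)^k\big).$$
The first term is fixed by the conditioning. The sum is a martingale with mean zero and variance at least $cn$, by (11). Taking conditional $L^2$ norms and then removing the conditioning yields
$$C\|w_T\|_2\ge\lambda\sqrt n\,\big(c-Cv^kn^{k+1/2}-C\lambda n^{3/2}\big).$$
Both $v^kn^{k+1/2}$ and $\lambda n^{3/2}$ are at most $\epsilon^{3/2}$. A small $\epsilon$ proves (5).

*(b)* For a planned trajectory and a time $\tau$, define $\bar w_\tau=w_\tau$ and $\bar w_{t+1}=\bar w_t-\lambda G(\bar w_t)a(p_t)$. The difference $d_t=w_t-\bar w_t$ obeys
$$d_{t+1}=d_t-\lambda\big(G(w_t)-G(\bar w_t)\big)a(p_t)-\lambda\zeta_t.$$
Contraction and $\mathbb E[\zeta_t\mid\mathcal F_t]=0$ give $\|d_{t+1}\|_2^2\le(1-c\lambda)\|d_t\|_2^2+C\lambda^2$. So, under I alone,
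$$\|d_t\|_2^2\le C\min\{\lambda,\lambda^2(t-\tau)\}.\tag{13}$$

Take $n=\lfloor\epsilon\min\{1/\lambda,T\}\rfloor$ and $\tau=T-n$, using (12) if $n=0$. We have
$$w_T=\bar w_T-\lambda\sum_{t=\tau}^{T-1}\zeta_t+O\Big(\lambda\sum_{t=\tau}^{T-1}|d_t|\Big).$$
Because the trajectory is planned, $\bar w_T$ is $\mathcal F_\tau$-measurable and is orthogonal to the martingale sum. By (11) and (13), $\|w_T\|_2\ge\lambda\sqrt n\,(c-C\lambda n)$. This proves (6).

*(c)* Take $\tau=0$ and $p_t=p$. By contraction, $|\bar w_T-\bar w|\le Ce^{-c\lambda T}$, where $\bar w$ solves $G(\bar w)a(p)=0$. Also $L|\bar w|\ge|Ga(p)|=|Gb(p)|\ge c$. For $T\ge C/\lambda$, (13) gives $\|w_T\|_2\ge c-C\sqrt\lambda$, while (b) gives $\|w_T\|_2\ge c\sqrt\lambda$. The larger of these is bounded below by a positive constant. ∎

### C. Proof of Theorem 2

On problem (7), the update is
$$w_{t+1}-w_t=-\lambda S_tw_t+\tfrac\lambda8\big((1+y_t)\xi_t,\ \xi_t\cdot x_t\big),\tag{14}$$
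and (10) gives $|w_t|\le1/3$. On this ball, $\psi(w)=\sqrt{(1+y)^2-|x|^2}$ is smooth. Its gradient $(-x,1+y)/\psi$ is orthogonal to the last term of (14), whichever packets arrive. Moreover,
$$\nabla\psi\cdot w=\psi-\frac{1+y}{\psi}\le\psi-1-\frac{|x|^2}{2(1+y)^2}\le\psi-1-\frac{|x|^2}4.$$
With $\Psi_t=\psi(w_t)-1$, Taylor's theorem therefore gives
$$\Psi_{t+1}\ge(1-\lambda S_t)\Psi_t+\lambda S_t\big(|x_t|^2/4-C\lambda\big).$$

Unroll this from $\Psi_0=0$. The weights $\lambda S_t\prod_{t<s<T}(1-\lambda S_s)$ sum to at most $1$. With $D=\lceil1/\lambda\rceil$, each of the last $2D$ weights is at least $c\lambda S_t$. Using $\mathbb E[S_t\mid\mathcal F_t]\ge c$ and the Cauchy–Schwarz inequality, we get
$$\mathbb E\Psi_T\ge c\bar X^2-C\lambda,\qquad\bar X=\frac1{2D}\sum_{t=T-2D}^{T-1}\|x_t\|_2.\tag{15}$$

It remains to bound $\bar X$ from below. Put $b_0=\min_\Omega|b|>0$. Choose $r>0$ so that $b$ changes by at most $b_0/2$ over distance $r$, and let $n=\min\{D,\lceil r/v\rceil\}$. For $\nu=b(p_t)/|b(p_t)|$ and $t\le s<t+n$, we have $\nu\cdot b(p_s)\ge b_0/2$ and $1+y_s\ge2/3$. Sum the $x$-component of (14) over these rounds, project onto $\nu$, and take expectations:
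$$\|x_{t+n}\|_2+\|x_t\|_2+\lambda\sum_{s=t}^{t+n-1}\|x_s\|_2\ge\lambda nb_0/24.$$
Summing over $T-2D\le t<T-D$ and using $\lambda n\le2$ gives $\bar X\ge c\lambda n\ge c\min\{1,\lambda/v\}$.

Finally, $|\Psi_T|\le C|w_T|$, and $\lambda\le C\|w_T\|_2$ by (12). Thus (15) implies $\|w_T\|_2\ge c\min\{1,\lambda/v\}^2$. ∎

### D. Proofs of Lemmas 1 and 2

Nonnegative waiting times with an integer sum can be rounded to nonnegative integers with the same sum, each changing by less than $1$. With a bounded number of waypoints, this changes the drift by $O(1)$. We may therefore use real waiting times.

*Lemma 1.* By IV, there are finitely many $o_j\in\Omega$ such that $0$ is interior to the convex hull of the $b(o_j)$. Hence there is a strictly positive probability vector $\omega$ with $\sum_j\omega_jb(o_j)=0$. There is also a linear map $\Delta$ on $V$ with $\sum_j\Delta_j(x)=0$ and $\sum_j\Delta_j(x)b(o_j)=x$.

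Fix a path from $p^\circ$ through all the $o_j$, with $n'\le C/v$ rounds and drift $y'=O(1/v)$. At $o_j$, add the waiting time
$$(n/2-n')\omega_j+\Delta_j(y/2-y').$$
These times are nonnegative if $K_0$ is large and $\delta$ is small. The resulting path has $n/2$ rounds and drift $y/2+O(1)$. Follow it by its reversal.

Let $\sigma\in[cn,n]$ be the value of $\sum_t\sum_ia_i(p_t)$ on the loop for $y=0$. The waiting times for general $y$ differ from those for $y=0$ by $O(|y|+1)$. Since $a=b+(\sum_ia_i)\pi$, the last claim follows. ∎

*Lemma 2.* Use the waypoints $p^\circ+r\beta$, $|\beta|\le k$, which lie in $\Omega$ if $r_0$ is small. Fix a loop that visits them along straight legs and waits $\lceil r/v\rceil$ extra rounds at each. Let $n_r\asymp r/v$ be its length and $m_r$ its drift.

Choose a basis of $V$ among the $\partial^\beta b(p^\circ)$, $1\le|\beta|\le k$. The corresponding forward difference quotients with step $r$ converge to this basis as $r\to0$. For small $r_0$, they therefore form a basis with uniformly bounded inverse. Each quotient combines the values of $b$ at the waypoints, with coefficients that are $O(r^{-k})$ and sum to zero. Thus every $y\in V$ can be written as
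$$y=\sum_{|\beta|\le k}\Delta_\beta\,b(p^\circ+r\beta),\qquad\sum_\beta\Delta_\beta=0,\qquad|\Delta_\beta|\le Cr^{-k}|y|.$$
If $|y|\le\delta r^kn_r$ and $\delta$ is small, then $|\Delta_\beta|\le\lceil r/v\rceil$. Add the $\Delta_\beta$ to the waiting times. ∎

### E. Proof of Theorem 3

Put $h=\lambda n\asymp\lambda/v$. By (10), bound (8) is trivial if $h>1/L$. It is also trivial if $h\le1/L$ and $T\le C_1n$, for any fixed $C_1$. We may thus assume that $h\le1/L$, that $T>2n$, and that at least $T/(4n)$ cruise blocks start after $T/2$.

Each loop is chosen at its start. Conditional on the past at that time, its vectors $A_t$ are independent.

**Step 1: imbalance during the cruise.** Let $t_j=t_0+jn$ and $u_j=U_{t_j}$, and let $W_j$ be the noise of block $j$. By Lemma 1,
$$u_{j+1}=u_j-[u_j]_{\delta n/2}+W_j+O(1).\tag{16}$$
For the last block, the same identity holds with $M_0$ on the left.

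Hoeffding's inequality gives $\mathbb E[e^{|W_j|/\sqrt n}\mid\mathcal F_{t_j}]\le C$. Consequently,
$$\mathbb Ee^{|u_{j+1}|/\sqrt n}\le C\big(1+e^{-\delta\sqrt n/2}\,\mathbb Ee^{|u_j|/\sqrt n}\big),$$
with $C$ independent of $K$. Since $u_0=0$ and $n\ge2K$, a large $K$ makes these expectations uniformly bounded. We will repeatedly use
$$|x-[x]_\rho|\le|x|^2/\rho.\tag{17}$$
Every $t\in[t_0,T]$ is within $Cn$ rounds of a block start. Together with (16) and (17), this gives
$$\|u_j\|_8+\|M_0\|_8\le C\sqrt n,\qquad u_j=W_{j-1}+O_2(1),\qquad\|U_t\|_8\le Cn.\tag{18}$$
Here $j$ indexes starts of cruise blocks, with $j\ge1$ in the middle identity.

**Step 2: imbalance after landing.** The drifts $m_{r_j}$ sum to $m$, so
$$U_T=M_J+\sum_{j<J}\big(M_j-[M_j]_{\rho_j}+O(1)\big).$$
Consecutive loops have comparable lengths. Hence $\|M_j\|_4^2\le Cn_{r_j}$ for $j<J$, by (18) and Hoeffding's inequality. By (17), the $j$th summand is $O_2(r_j^{-k})$.

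If $J\ge1$, the last radius is of order $v^{1/(2k+1)}$. The geometric sum is then $O_2(v^{-\theta/2})$, and $\|M_J\|_2^2\le Cn_{r_{J-1}}\le Cv^{-\theta}$. If $J=0$, then $v\ge c$ and (18) suffices. In both cases,
$$\|U_T\|_2\le Cv^{-\theta/2}.\tag{19}$$

**Step 3: a rough bound on the model.** Set $\tilde z_t=w_t+\lambda G(w_t)U_t$. Since $G(w)\pi=\nabla F(w)$,
$$\tilde z_{t+1}=\tilde z_t-\lambda S_t\nabla F(w_t)+\lambda\big(G(w_{t+1})-G(w_t)\big)U_{t+1}.$$
Replacing $\nabla F(w_t)$ by $\nabla F(\tilde z_t)$ and using (10) gives
$$|\tilde z_{t+1}|\le(1-\lambda\mu S_t)|\tilde z_t|+C\lambda^2(1+|U_t|).$$
We have $\mathbb E[(1-\lambda\mu S_t)^4\mid\mathcal F_t]\le1-c\lambda$. Hence $\|\tilde z_{t+1}\|_4\le(1-c\lambda)\|\tilde z_t\|_4+C\lambda h$, and so $\|w_t\|_4\le C(h+e^{-c\lambda t})$.

If $e^{-c\lambda T/2}>h$, this already proves (8). Otherwise $\|w_t\|_4\le Ch$ for all $t\ge T/2$, which we now assume.

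**Step 4: cancellation within a block.** Put $z_t=w_t+\lambda GU_t$, $B(x)=\sum_ix_i\nabla^2F_i(0)$, and $B_0=B(\pi)$. Assumption II gives
$$z_{t+1}=z_t-\lambda B(A_t)w_t+O(\lambda|w_t|^2).\tag{20}$$
After $T/2$, it follows that $z_t$ changes by $O_2(h^2)$ over any $O(n)$ rounds. Also $\|z_t\|_4\le Ch$ there.

Consider a cruise block $j$, other than the last, that starts after $T/2$. Write $Z_j=z_{t_j}$, and let all sums run over this block. Then
$$w_t=Z_j-\lambda Gu_j-\lambda\sum_{s<t}GA_s+O_2(h^2).$$
Substituting in (20) gives
$$Z_{j+1}=Z_j-\lambda B(\sigma\pi+Y_j)(Z_j-\lambda Gu_j)+\lambda^2Q_j+O_2(h^3),\tag{21}$$
where $Y_j=\sum_tA_t-\sigma\pi$ and $Q_j=\sum_{s<t}B(A_t)GA_s$. Lemma 1, (18), and Hoeffding's inequality give $\|Y_j\|_8\le C\sqrt n$.

Since the loop equals its reversal, the sums of $B(a(p_t))Ga(p_s)$ over $s<t$ and over $s>t$ coincide. With $\bar a=\sum_ta(p_t)$, conditional independence yields
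$$\mathbb E[Q_j\mid\mathcal F_{t_j}]=\tfrac12B(\bar a)G\bar a+O(n)=-\tfrac12\sigma B_0Gu_j+O_2(n).$$
The second equality uses $\bar a=\sigma\pi+O(|u_j|+1)$ and $G\bar a=-G[u_j]_{\delta n/2}+O(1)$, together with (17) and (18).

Changing one $A_t$ changes $Q_j$ by $O(n)$. By the Efron–Stein inequality, $\tilde Q_j=Q_j-\mathbb E[Q_j\mid\mathcal F_{t_j}]$ satisfies $\|\tilde Q_j\|_2\le Cn^{3/2}$. Using $u_j=W_{j-1}+O_2(1)$, we can rewrite (21) as
$$Z_{j+1}=(I-\lambda\sigma B_0)Z_j+\lambda^2\big(\tfrac12\sigma B_0GW_{j-1}+\tilde Q_j\big)+R_j,\tag{22}$$
where $R_j=-\lambda B(Y_j)Z_j+O_2(h^3+\lambda h)$.

For $\epsilon\in(0,1]$, we have $|Y_j|\le\epsilon n+|Y_j|^2/(\epsilon n)$. Hölder's inequality and $\|Y_j\|_8^2\|Z_j\|_4\le Cnh$ then give
$$\|R_j\|_2\le C\epsilon h\|Z_j\|_2+C\epsilon^{-1}h(h^2+\lambda).$$

**Step 5: summing over blocks.** The deterministic matrix $I-\lambda\sigma B_0$ has norm at most $1-ch$. Let $Z_j'$ solve (22) without $R_j$, starting from $0$ at the first block after $T/2$. Each of $(W_{j-1})$ and $(\tilde Q_j)$ is a martingale difference sequence. Applying orthogonality to each separately gives
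$$\|Z'_j\|_2\le C\lambda^2n^{3/2}h^{-1/2}=Ch\sqrt\lambda\le C(h^2+\lambda).$$
For a small fixed $\epsilon$, it follows that
$$\|Z_{j+1}-Z'_{j+1}\|_2\le(1-ch/2)\|Z_j-Z'_j\|_2+Ch(h^2+\lambda).$$
At the start of the last cruise block, we therefore have $\|Z_j\|_2\le C(h^2+\lambda+e^{-c\lambda T})$. Only $O(n)$ rounds remain, so $z_T$ obeys the same bound. Now $w_T=z_T-\lambda GU_T$ and (19) prove (8).

**Step 6: the planned trajectory.** Steps 1–5 use only three properties of the $A_t$. They are nonnegative with sum at most $1$, they have conditional mean $a(p_t)$, and they are conditionally independent within each loop. All three hold if $A_t$ is replaced by $a(p_t)$.

Run Algorithm 1 with this replacement before training, and fly the resulting deterministic path. Bound (8) applies to its mean recursion $\bar w_T$, and (13) adds $C\lambda$ for the actual iterate. If $\lambda\le v$, then $\lambda^2v^{-\theta}\le\lambda$, which gives (9). If $\lambda>v$, then (9) follows from (10). ∎

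## References

[1] M. Boloursaz Mashhadi, M. Mahdavimoghadam, R. Tafazolli, and W. Saad, "Collaborative learning with a drone orchestrator," arXiv:2303.02266, 2023.

[2] M. Chen, Z. Yang, W. Saad, C. Yin, H. V. Poor, and S. Cui, "A joint learning and communications framework for federated learning over wireless networks," *IEEE Trans. Wireless Commun.*, vol. 20, 2021.

[3] I. Donevski, N. Babu, J. J. Nielsen, P. Popovski, and W. Saad, "Federated learning with a drone orchestrator: Path planning for minimized staleness," *IEEE Open J. Commun. Soc.*, vol. 2, 2021.

[4] M. Fu, Y. Shi, and Y. Zhou, "Federated learning via unmanned aerial vehicle," arXiv:2210.10970, 2022.

[5] J. Hu, V. Doshi, and D. Y. Eun, "Accelerating distributed stochastic optimization via self-repellent random walks," in *Proc. ICLR*, 2024.

[6] S. Rajput, K. Lee, and D. Papailiopoulos, "Permutation-based SGD: Is random optimal?" in *Proc. ICLR*, 2022.

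[7] L. M. Nguyen, D. T. Phan, and J. Kalagnanam, "Learning to shuffle: Block reshuffling and reversal schemes for stochastic optimization," arXiv:2604.00260, 2026.

[8] X. Gu, K. Huang, J. Zhang, and L. Huang, "Fast federated learning in the presence of arbitrary device unavailability," in *Proc. NeurIPS*, 2021.

[9] M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, and L. Su, "Resilience beyond stationary client unavailability: Unlocking efficient and unbiased federated learning," arXiv:2609.04763, 2026.

[10] Q. Sheng, "Solving linear partial differential equations by exponential splitting," *IMA J. Numer. Anal.*, vol. 9, 1989.

[11] H. J. Sussmann, "A general theorem on local controllability," *SIAM J. Control Optim.*, vol. 25, 1987.

[12] J. V. Breakwell, "The optimum spacing of corrective thrusts in interplanetary navigation," in *Optimization Techniques*, G. Leitmann, Ed. Academic Press, 1962.
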